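# Characterizing the Graphs on Which Conjoint Attention Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the graphs on which one head of the Conjoint Attention of He, Ong and Bai can produce every attention pattern. Conjoint Attention combines the feature attention of GAT with a structural attention computed from a Gram matrix $\mathbf V\mathbf V^T$. Neither component is universal even on a single edge, and neither is their mixture. We prove that their normalized product is universal on a graph if and only if the graph is independent in Kalai's 2-hyperconnectivity matroid, which governs the completion of skew-symmetric matrices of rank two. Six columns of $\mathbf V$ then suffice, whatever the size and degrees of the graph. On every other graph, the worst-case multiplicative error is unbounded. For planar graphs, the criterion is Laman's edge count, and the optimal number of columns is three. Finally, deciding whether one given pattern can be produced is NP-hard, although deciding whether all can be takes randomized polynomial time.

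## 1 Introduction

Attention-based graph neural networks let each node choose the weights with which it averages its neighborhood. In the graph attention network (GAT) [19], these weights depend on node features. He, Ong and Bai [9] add a second source of weights, the *structural intervention* $\mathbf C=\mathbf V\mathbf V^T$, where $\mathbf V$ is a narrow matrix trained together with the network. Their *Implicit direction* strategy averages the two attentions. Their *Explicit direction* strategy multiplies them and renormalizes.

The analysis in [9] concerns which neighborhoods the resulting layer can tell apart. It leaves a more basic question unasked: **on which graphs can Conjoint Attention assign arbitrary attention weights?**

Each component has an evident weakness. First, GAT ranks candidate neighbors in the same order for all central nodes [3]. Second, the intervention is symmetric and positive semidefinite, so two nodes cannot each prefer the other to itself. It is not clear how far one component repairs the other. Counting parameters suggests that universality might persist up to about $3N$ edges on $N$ nodes. The true limit is $2N-3$, and edge counts alone do not decide the matter.

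Our contributions are the following.

- We characterize the graphs on which Explicit direction realizes every pattern. They are the independent sets of the 2-hyperconnectivity matroid. Implicit direction is universal only on edgeless graphs.
- We show that six columns of $\mathbf V$ suffice on every universal graph. Three suffice on planar universal graphs, and two do not.
- On an arbitrary graph, we determine which patterns favoring neighbors over the central node are realizable. We prove that recognizing them is NP-complete.

## 2 Related works

**Expressiveness of attention scores**-Brody, Alon and Yahav [3] identify the common ranking in GAT. They propose GATv2, in which each query can select any key. Bhojanapalli et al. [2] realize all positive stochastic matrices with a dot-product head whose dimension is the number of tokens. Smaller dimensions suffice to approximate sparse patterns [12, 16]. Raikova [15] describes the closed convex hull of scalar dot-product heads. Candanedo [4] studies the splitting of scores into symmetric and antisymmetric parts, which we also use. To our knowledge, no earlier work classifies the graphs on which a mechanism such as Conjoint Attention is universal.

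**Hyperconnectivity and rigidity**-The hyperconnectivity matroids were introduced by Kalai [10]. Bernstein [1] characterizes the two-dimensional one by orientations, and our split graph is his construction. Further independent families are given in [17, 18]. In particular, the independence of planar graphs that satisfy Laman's count [11] is known (see [18]).

Our width bounds borrow three ideas. These are orthogonal representations in general position [13], transversality in the manner of the Strong Arnold property [5], and vertex splitting [8, 20]. The contrast between recognizing universal graphs and realizing one instance has an analogue for tree metrics [1, 7].

## 3 Patterns of conjoint attention layers

In this section, we introduce coordinates for attention patterns, recall the two strategies of [9], and define the combinatorial objects that appear in the answer.

### 3.1 Notations and preliminaries

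Let $G$ be a simple undirected graph with nodes $1,\dots,N$ and edge set $E$. The set $\mathcal N_i$ consists of $i$ and its neighbors. We call $G$ *Laman-sparse* if every set of $n\ge2$ nodes spans at most $2n-3$ edges.

A *pattern* is a row-stochastic matrix $\alpha$ with $\alpha_{ij}>0$ exactly when $j\in\mathcal N_i$. For $j\in\mathcal N_i$, put $\ell_{ij}=\log(\alpha_{ij}/\alpha_{ii})$. For each edge, put

$$\beta_{ij}=\ell_{ij}+\ell_{ji},\qquad \theta_{ij}=\ell_{ij}-\ell_{ji}.$$

Let $\Theta$ be the $|E|$-dimensional space of antisymmetric functions on edges. The map $\alpha\mapsto(\beta,\theta)$ is a diffeomorphism from the patterns onto $\mathbb R^E\times\Theta$. We call $\theta$ the *flux* of $\alpha$.

A pattern is *outward* if $\beta_{ij}>0$ on every edge. This holds, for example, when each node gives less weight to itself than to any neighbor.

### 3.2 Realizable patterns

Fix $0\le\gamma<1$, and let $\sigma(t)=\max(t,\gamma t)$ be the LeakyReLU. For $j\in\mathcal N_i$, the two attentions in [9] are

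$$f_{ij}\propto\exp\sigma(u_i+v_j),\qquad s_{ij}\propto\exp\langle V_i,V_j\rangle,$$

each normalized over $\mathcal N_i$. Here $V_i$ is row $i$ of $\mathbf V$. The scalars $u_i=\vec{\mathbf a}_1^T\mathbf W\mathbf h_i$ and $v_i=\vec{\mathbf a}_2^T\mathbf W\mathbf h_i$ come from the two halves of the attention vector.

Implicit direction outputs $rf+(1-r)s$ for a learned $r\in(0,1)$. Explicit direction outputs $\alpha_{ij}\propto f_{ij}s_{ij}$. Thus Explicit direction outputs a given pattern precisely when, for some real numbers $z_i$,

$$\ell_{ij}=\sigma(u_i+v_j)+\langle V_i,V_j\rangle-z_i\qquad(j\in\mathcal N_i).\tag{1}$$

A pattern is *realizable at width $k$* if (1) has a solution with $u,v,z\in\mathbb R^N$ and $V_i\in\mathbb R^k$. It is *realizable* if this holds for some $k$. The graph is *universal* if all its patterns are realizable.

Our negative results therefore hold for all features and all ways of learning $\mathbf V$. Our positive results apply whenever the layer can set $u$ and $v$ freely. This is so for any fixed linearly independent node features, provided $\mathbf W$ has at least two rows. It is also so for learned two-dimensional node embeddings.

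### 3.3 Split graphs and the hyperconnectivity matroid

Let $\prec$ be a linear order of the nodes. The *split graph* $G_\prec$ has two nodes $i^-,i^+$ for each node $i$ of $G$. It has an edge $i^-j^+$ for each edge of $G$ with $i\succ j$. We call $\prec$ a *forest order* if $G_\prec$ is a forest. Define

$$L_\prec=\{\theta\in\Theta:\ \text{for some }a,b\in\mathbb R^N,\ \ \theta_{ij}=a_i-b_j\text{ on every edge }i\succ j\}.$$

This is the space of potential differences on $G_\prec$, with potential $a_i$ at $i^-$ and $b_i$ at $i^+$. Its dimension is the number of edges in a spanning forest of $G_\prec$. In particular, $L_\prec=\Theta$ exactly for forest orders.

The graph $G$ is *independent in the 2-hyperconnectivity matroid* $\mathcal H_2$ if the polynomials $\xi_i\zeta_j-\xi_j\zeta_i$, $ij\in E$, are algebraically independent. We use the following theorem of Bernstein [1, Theorem 4.2 and Remarks 3.5, 4.3]:

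> A graph is independent in $\mathcal H_2$ if and only if it has a forest order. Equivalently, it has an acyclic orientation with no alternating closed trail.

## 4 Theoretical analysis

We first record that neither component, nor their mixture, can make two neighbors attend mainly to each other. All proofs are given in the appendix.

**Proposition 1.** *If $\alpha$ is $f$, $s$, or any convex combination of such matrices, then $\alpha_{ij}+\alpha_{ji}\le3/2$ on every edge.*

The product is not subject to this bound. It can set $\beta$ freely, and on outward patterns its only restriction concerns the flux.

**Theorem 1.** *Let $\alpha$ be a pattern on any graph, with flux $\theta$. If $\theta\in L_\prec$ for some order $\prec$, then $\alpha$ is realizable. For outward patterns, this condition is also necessary.*

The reason for necessity is that the Gram term can only decrease $\beta_{ij}$. To make $\beta_{ij}$ positive, the two directions of the edge must lie on opposite sides of the kink of $\sigma$. Doing so on all edges orders the nodes. This leads to the main result.

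**Theorem 2.** *For every graph $G$, the following are equivalent.*

1. *$G$ is universal.*
2. *Every pattern on $G$ is realizable at width $6$.*
3. *There is a constant $K$ such that each pattern $\alpha$ has a realizable $\alpha'$ with $K^{-1}\alpha_{ij}\le\alpha'_{ij}\le K\alpha_{ij}$ for all $i,j$.*
4. *$G$ has a forest order.*
5. *$G$ is independent in $\mathcal H_2$.*

The answer does not depend on $\gamma$. Density of the realizable patterns implies condition 3, so approximate and exact universality coincide. Moreover, the universal graphs on $N\ge2$ nodes form a matroid of rank $2N-3$. Each of them therefore extends to a universal graph with exactly $2N-3$ edges.

For planar graphs, we obtain the optimal width.

**Theorem 3.** *A planar graph is universal if and only if it is Laman-sparse. In that case, every pattern on it is realizable at width $3$. Some planar universal graph has a pattern that is not realizable at width $2$.*

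Condition 5 can be tested in randomized polynomial time by evaluating the rank of a Jacobian at a random point [1]. Testing a single pattern is NP-hard.

**Theorem 4.** *Given a graph and an outward pattern with rational entries, it is NP-complete to decide whether the pattern is realizable.*

The last statement applies to graphs that need not be universal. Let $\rho(G)$ be the rank of $E$ in $\mathcal H_2$.

**Corollary 1.** *On every graph, the following hold.*

1. *The realizable outward patterns form a finite union of submanifolds, whose least codimension is $|E|-\rho(G)$.*
2. *Every stochastic matrix supported on the diagonal and on a universal subgraph is a limit of realizable patterns. This includes every hard selection, in which each node $i$ puts all its weight on one prescribed element of $\mathcal N_i$.*

## 5 Examples and analysis

**A pattern that cannot be realized**-Suppose that $\theta\in L_\prec$, and that $i,j,i',j'$ is a 4-cycle with $i,i'$ both above $j,j'$. The potentials cancel, so

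$$\theta_{ij}+\theta_{ji'}+\theta_{i'j'}+\theta_{j'i}=0.\tag{2}$$

On $K_4$, give weight $1$ to each loop, weight $4$ to the arcs $1\to2\to3\to1$, and weight $2$ to all other arcs. Normalize the rows. The pattern is outward, and its flux around each 4-cycle is $\pm2\log2$. Every order violates (2), so no features and no intervention of any width produce this pattern.

**Graphs of small degree**-All 2-degenerate graphs are independent in $\mathcal H_2$, as are all connected cubic graphs except $K_4$ and $K_{3,3}$ [17, 18]. Hence a graph of maximum degree three is universal exactly when none of its components is $K_4$ or $K_{3,3}$. The graph $K_{3,3}$ is Laman-sparse, so planarity cannot be dropped from Theorem 3.

**Planar graphs**-Trees, outerplanar graphs, square grids and all triangle-free planar graphs are Laman-sparse. They are therefore universal at width three.

**Benchmark graphs**-By the statistics reported in [9], Pubmed, CoauthorCS and OGB-Arxiv each have more than $2N-3$ edges. On these graphs, almost no outward pattern is realizable by one head.

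## 6 Discussions

### 6.1 Comparisons between the two directions and GAT

In [9], Explicit direction is introduced to strengthen the influence of the intervention. Our results show that it also removes a restriction shared by both of its factors. By Corollary 1, it approximates every hard selection on every graph. This is the selection property for which GATv2 was designed [3]. By Proposition 1, Implicit direction cannot approximate the selection in which two neighbors choose each other, however many heads are averaged.

The obstruction in Theorem 2 survives a change of activation. If $|\tilde\sigma-\sigma|\le c$ everywhere, replacing $\sigma$ by $\tilde\sigma$ changes each attention weight by a factor of at most $e^{2c}$. By condition 3, softplus, GELU and ELU [6] do not make any further graph universal.

### 6.2 Potential limitations of the analysis

First, the positive results concern representation. They do not bound the size of the parameters, and they do not show that training finds them. In particular, the matrices $\mathbf V$ we construct need not minimize the auxiliary reconstruction loss of [9].

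Second, the classification concerns one head. It uses both the self-loops and the Gram form of the intervention in [9].

Third, the least width that works for all universal graphs lies between three and six. We have determined it only for planar graphs.

## 7 Conclusion

In this paper, we have shown that Conjoint Attention with Explicit direction is universal exactly on the independent graphs of the 2-hyperconnectivity matroid. A constant number of structural coordinates per node then suffices. Two questions remain. One is whether three coordinates suffice on all universal graphs. The other is whether constant width can be achieved with parameters of polynomial magnitude.

## A Proof of Proposition 1

Name the ends of the edge so that $v_i\ge v_j$. Since $\sigma$ is nondecreasing, $f_{ii}\ge f_{ij}$. Hence $f_{ij}\le1/2$, and $f_{ij}+f_{ji}\le3/2$.

Next name the ends so that $\|V_i\|\ge\|V_j\|$. By Cauchy–Schwarz, $s_{ii}\ge s_{ij}$, which gives the same bound for $s$. The bound passes to convex combinations. $\square$

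## B Proof of Theorem 1

### B.1 A change of variables

For each node, replace $(u_i,v_i,z_i)$ by

$$a_i=u_i-\gamma v_i-z_i,\qquad b_i=\gamma u_i-v_i-z_i,\qquad y_i=-v_i.$$

This substitution is invertible. With $x_i=(a_i-b_i)/(1-\gamma)$, its inverse is

$$u_i=x_i+y_i,\qquad v_i=-y_i,\qquad z_i=(1+\gamma)y_i+x_i-a_i.$$

Suppose that, for some order,

$$u_i+v_j>0>u_j+v_i\qquad\text{on every edge }i\succ j.\tag{3}$$

Then the two equations (1) on an edge $i\succ j$ read

$$\ell_{ij}=\langle V_i,V_j\rangle-\gamma y_i-y_j+a_i,\qquad \ell_{ji}=\langle V_i,V_j\rangle-\gamma y_i-y_j+b_j.$$

Recall that $\ell_{ii}=0$. Under (3), system (1) is therefore equivalent to the two conditions

$$\theta_{ij}=a_i-b_j\qquad(\text{edges }i\succ j),\tag{4}$$

$$\langle V_i,V_j\rangle=\gamma y_i+y_j+B_{ij}\qquad(\text{edges }i\succ j,\text{ and }i=j).\tag{5}$$

Here $B_{ij}=\ell_{ij}-a_i$ on edges, and $B_{ii}=x_i-\sigma(x_i)-a_i$. Note that $B$ does not depend on $y$.

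### B.2 Necessity

**Lemma 1.** *Every solution of (1) for an outward pattern satisfies (3) for some order.*

*Proof.* Order the nodes by increasing $u_i$, breaking ties arbitrarily. For an edge $i\succ j$, let $g(t)=\sigma(t+v_j)-\sigma(t+v_i)$. Add the equations (1) for $ij$ and $ji$, and subtract those for $ii$ and $jj$. This gives

$$g(u_i)-g(u_j)=\beta_{ij}+\|V_i-V_j\|^2>0.$$

So $u_i>u_j$, and the piecewise linear function $g$ has positive slope on an open subinterval of $(u_j,u_i)$. At a point $t$ of that interval, $t+v_j>0>t+v_i$. Since $u_j<t<u_i$, this gives (3). $\square$

By Lemma 1 and (4), the flux of a realizable outward pattern lies in some $L_\prec$.

### B.3 Sufficiency

Fix an order. For $p_i\in\mathbb R^d$ and $t_i\in\mathbb R$, define $F(p,t)\in\mathbb R^E$ by

$$F_{ij}(p,t)=\|p_i-p_j\|^2-(t_i-t_j)\qquad(i\succ j).$$

We call $(p,t)$ a *regular framework* for $(G,\prec)$ in $\mathbb R^d$ if $F(p,t)=0$, if $t_i>t_j$ on every edge $i\succ j$, and if the differential $dF$ is surjective at $(p,t)$. Regular frameworks restrict to subgraphs.

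**Lemma 2.** *If $(G,\prec)$ has a regular framework in $\mathbb R^d$, then every pattern with flux in $L_\prec$ is realizable at width $d+1$.*

*Proof.* Choose $a,b$ satisfying (4). This fixes $x$ and $B$. Let $M=\max_i|x_i|$. Condition (3) holds whenever $y_i-y_j>M$ on all edges $i\succ j$. With $e_{ij}=B_{ii}+B_{jj}-2B_{ij}$, system (5) is equivalent to

$$\|V_i\|^2=(1+\gamma)y_i+B_{ii},\qquad \|V_i-V_j\|^2=(1-\gamma)(y_i-y_j)+e_{ij}.\tag{6}$$

By the submersion theorem, for large $\lambda$ there are points at which $F=e/\lambda^2$, and they can be chosen to converge to the given framework as $\lambda\to\infty$. We also have $F(\lambda p,\lambda^2t)=\lambda^2F(p,t)$. Rescaling therefore gives a point $(p^0,t^0)$ at which $F=e$, the differential $dF$ is surjective, and $t^0_i-t^0_j>(1-\gamma)M$ on every edge $i\succ j$.

For $(p,t)$ near this point and small $\eta>0$, set

$$q_i=\frac{1+\gamma}{1-\gamma}\,t_i+B_{ii}-\|p_i\|^2,\qquad y_i=\frac{t_i}{1-\gamma}+\frac{\eta^{-2}}{1+\gamma},\qquad V_i=\Big(p_i,\ \sqrt{\eta^{-2}+q_i}\Big).$$

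The first equations in (6) hold identically. The second become

$$F_{ij}(p,t)+\left(\frac{\eta\,(q_i-q_j)}{\sqrt{1+\eta^2q_i}+\sqrt{1+\eta^2q_j}}\right)^2=e_{ij}.$$

The left side is smooth near $(p^0,t^0,0)$ and equals $F$ at $\eta=0$. The implicit function theorem gives solutions for all small $\eta>0$, converging to $(p^0,t^0)$ as $\eta\to0$. For small $\eta$, they satisfy $y_i-y_j>M$. Thus (3), (4) and (5) all hold. $\square$

An *orthogonal representation* of $G$ assigns unit vectors $n_i\in\mathbb R^d$ to the nodes, with $n_i\perp n_j$ on edges. Let $\Gamma_G$ send a tuple of vectors to its inner products on the edges and on the diagonal. We call the representation *transversal* if $d\Gamma_G$ is surjective there.

**Lemma 3.** *If $G$ has a transversal orthogonal representation in $\mathbb R^d$, then $(G,\prec)$ has a regular framework in $\mathbb R^d$ for every order.*

*Proof.* Number the nodes according to $\prec$. For large $R>1$, the submersion theorem gives nearby unit vectors $n'_i$ with $\langle n'_i,n'_j\rangle=R^{-|i-j|}$ on edges, at which $d\Gamma_G$ is still surjective.

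Put $p_i=R^in'_i$ and $t_i=R^{2i}$. Then $\|p_i\|^2=t_i$, and $\langle p_i,p_j\rangle=t_j$ on every edge $i\succ j$. Hence $\|p_i-p_j\|^2=t_i-t_j>0$.

Scaling individual vectors preserves the surjectivity of $d\Gamma_G$. The squared edge lengths are the image of $\Gamma_G$ under a surjective linear map. So $dF$ is surjective, even with $t$ fixed. $\square$

The standard basis of $\mathbb R^N$ is a transversal orthogonal representation of every graph. Lemmas 2 and 3 now give sufficiency in Theorem 1. $\square$

## C Proof of Theorem 2

The implications $2\Rightarrow1\Rightarrow3$ are immediate, and $4\Leftrightarrow5$ is Bernstein's theorem.

### C.1 Condition 3 implies condition 4

Suppose that there is no forest order. The spaces $L_\prec$ are then finitely many proper subspaces of $\Theta$. Choose $\theta^0$ outside their union, at distance $c>0$ from it in the maximum norm.

Consider the pattern with $\beta_{ij}=T$ on all edges and flux $T\theta^0$. A pattern within a factor $K$ of it has all its coordinates $\beta,\theta$ within $4\log K$ of these. If $T\min(1,c)>4\log K$, such a pattern is outward and its flux lies in no $L_\prec$. By Theorem 1, it is not realizable. Hence condition 3 fails for every $K$.

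### C.2 Condition 4 implies condition 2

**Lemma 4.** *A graph with a forest order is Laman-sparse and contains no $K_{3,3}$.*

*Proof.* Forest orders restrict to subgraphs. Take a subgraph on $n\ge2$ nodes. In its split graph, the $+$ copy of the last node and the $-$ copy of the first node are isolated. A forest on the other $2n-2$ nodes has at most $2n-3$ edges.

For $K_{3,3}$ with sides $X,Y$, the split graph has no edge between $X^-\cup Y^+$ and $Y^-\cup X^+$. After the two isolated nodes are deleted, ten nodes remain, in at least two components. A forest of this kind has at most eight edges, whereas $K_{3,3}$ has nine. $\square$

We call a representation *3-independent* if the vectors of any three or fewer distinct nodes are linearly independent.

**Lemma 5.** *Suppose that every nonempty subgraph of $H$ has a node of degree at most three. Then every 3-independent orthogonal representation of $H$ is transversal.*

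*Proof.* List the nodes so that each has at most three earlier neighbors. To obtain prescribed derivatives $c_{ij}$ of $\Gamma_H$, choose the velocities $\dot n_i$ in this order. At node $i$, we need

$$2\langle\dot n_i,n_i\rangle=c_{ii},\qquad \langle\dot n_i,n_j\rangle=c_{ij}-\langle n_i,\dot n_j\rangle$$

for each earlier neighbor $j$. The vectors of those neighbors are independent and orthogonal to $n_i$. So the system is solvable. $\square$

**Lemma 6.** *Every Laman-sparse graph without $K_{3,3}$ has a 3-independent orthogonal representation in $\mathbb R^5$.*

*Proof.* We use induction on $N$, the case $N=1$ being trivial. Choose a node $m$ of degree at most three, and let $H=G-m$. Among the 3-independent orthogonal representations of $H$ in $\mathbb R^5$, choose one with the fewest orthogonal nonadjacent pairs.

We claim that there is no such pair. If $ij$ were one, the same vectors would represent $H+ij$. Every subgraph of $H+ij$ on $n\ge2$ nodes has at most $2n-2$ edges, so Lemma 5 applies. We can therefore perturb the vectors to make $\langle n_i,n_j\rangle\ne0$, while keeping unit norms and orthogonality on the edges of $H$. A small perturbation preserves 3-independence and all nonzero inner products. This contradicts the choice of representation.

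Let $\Pi$ be the orthogonal complement of the vectors of the neighbors of $m$. Its dimension is $5-\deg m\ge2$.

Suppose that $\Pi\subseteq\operatorname{span}(n_i,n_j)$ for nodes $i,j$ of $H$. Then equality holds, $i\ne j$, and $\deg m=3$. Both $n_i$ and $n_j$ are orthogonal to the vectors of all three neighbors of $m$. So $i$ and $j$ differ from those neighbors and, by the claim, are adjacent to all of them. Together with $m$, this gives a $K_{3,3}$, a contradiction.

Thus each of these finitely many spans meets $\Pi$ in a proper subspace. Choose a unit vector $n_m\in\Pi$ outside all of them. $\square$

Now let $\prec$ be a forest order of $G$. By Lemmas 4, 6 and 5, $G$ has a transversal orthogonal representation in $\mathbb R^5$. By Lemma 3, $(G,\prec)$ has a regular framework in $\mathbb R^5$. Since $L_\prec=\Theta$, Lemma 2 realizes every pattern at width six. $\square$

## D Proof of Theorem 3

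Universal graphs are Laman-sparse by Theorem 2 and Lemma 4. It remains to prove the two statements about width.

### D.1 Width three suffices

A *vertex split* along an edge $km$ replaces $k$ by two adjacent nodes $k_1,k_2$. Both are joined to $m$, and each other edge at $k$ is given to exactly one of them. Fekete, Jordán and Whiteley [8] prove that every planar Laman-sparse graph with $2N-3$ edges arises from a single edge by vertex splits.

Every planar Laman-sparse graph is a subgraph of such a graph. This is clear for $N\le2$. For $N\ge3$, extend the graph to a plane triangulation. The triangulation is generically rigid in the plane, because its triangular faces are connected through shared edges. By Laman's theorem [11], the Laman-sparse edge sets are the independent sets of the plane rigidity matroid, which has rank $2N-3$. So the given edge set extends to a basis inside the triangulation.

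A single edge has a forest order and a regular framework in $\mathbb R^2$, and both properties pass to subgraphs. By Lemma 2, it now suffices to prove the following.

**Lemma 7.** *Suppose that $G$ has a forest order with a regular framework in $\mathbb R^2$. Then so does every graph $G'$ obtained from $G$ by a vertex split.*

*Proof.* We put $k_1,k_2$ in consecutive positions in place of $k$.

*The order.* Assume $m\prec k$. The other case follows by reversing the order, which exchanges $+$ and $-$. Apart from the edge coming from $k_1k_2$, the new split graph arises from $G_\prec$ in two steps.

First, $k^+$ is divided into $k_1^+$ and $k_2^+$. This gives a forest in which these two nodes lie in different components.

Second, $k^-$ is replaced by $k_1^-$ and $k_2^-$. Both are joined to $m^+$, and they share out the other edges at $k^-$. One tree gains a node and an edge and stays connected, so it remains a tree.

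At least one of $k_1^+,k_2^+$ lies outside this tree, say $k_1^+$. Choose $k_1\prec k_2$. The remaining edge $k_2^-k_1^+$ joins different components, so we have a forest order.

*The framework.* In either case, name the new nodes so that $k_1\prec k_2$. Let $F'$ be the map $F$ for $G'$, and let $\nu(\psi)=(\cos\psi,\sin\psi)$. Given variables $(p,t)$ on $G$, set

$$(p_{k_1},t_{k_1})=(p_k,t_k),\qquad (p_{k_2},t_{k_2})=(p_k+\delta\nu(\psi),\ t_k+\delta^2).$$

The component of $F'$ on $k_1k_2$ vanishes identically. For the two edges at $m$,

$$\frac{F'_{k_2m}-F'_{k_1m}}{\delta}=2\langle\nu(\psi),\,p_k-p_m\rangle+c\,\delta,\tag{7}$$

where $c=0$ if $m\prec k$ and $c=2$ otherwise.

Let $\Phi(p,t,\psi,\delta)$ consist of the right side of (7) and the components of $F'$ on all edges except $k_1k_2$ and $k_2m$. At $\delta=0$,

$$\Phi=\big(2\langle\nu(\psi),\,p_k-p_m\rangle,\ F(p,t)\big).$$

Take the given framework, in which $p_k\ne p_m$, and take $\nu(\psi)\perp p_k-p_m$. There $\Phi=0$. Its differential in $(p,t,\psi)$ is surjective, since $dF$ is surjective and the first component has nonzero derivative in $\psi$.

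By the implicit function theorem, for small $\delta>0$ there is a nearby zero of $\Phi$ at which this differential is still surjective. At that zero, $F'=0$ and $t_i>t_j$ on every edge $i\succ j$. Variations of $(p,t,\psi)$ produce every variation of $F'$ that vanishes on $k_1k_2$. Varying $t_{k_2}$ alone changes the component on $k_1k_2$. Hence $dF'$ is surjective. $\square$

### D.2 Width two does not suffice

Start with a strip of four triangles on six nodes. Choose three disjoint edges in it, and say that they have *level* $0$. For $h=0,1,2$ in turn, attach to each edge of level $h$ three new nodes, each joined to both ends of that edge. The new edges have level $h+1$.

The resulting graph $G$ is planar and Laman-sparse, and it has $2N-3$ edges. It is universal by Section D.1. The three chosen edges have grown into three node-disjoint subgraphs, which we call *branches*.

Let $w_{ij}=1$ on edges of level $3$, and let $w_{ij}=0$ on all other edges and on the diagonal. Fix $\theta^0\in\Theta$ outside all those $L_\prec$ that are proper subspaces. For small $\varepsilon>0$, consider the outward pattern

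$$\beta_{ij}=2w_{ij}+\varepsilon,\qquad\theta=\varepsilon\theta^0.$$

Suppose that it is realized at width two. Below, the constants in $O(\varepsilon)$ depend only on $G$, $\gamma$ and $\theta^0$.

By Lemma 1, equations (4) and (5) hold for some order. By the choice of $\theta^0$, it is a forest order. Since there are $2N-3$ edges, $G_\prec$ consists of one tree and the two isolated nodes from the proof of Lemma 4.

One branch contains neither the first nor the last node of the order. We work inside this branch. Summing (4) along paths of the tree shows that all its $a_i$ and $b_i$ equal $c+O(\varepsilon)$, for a common number $c$. In particular, $x_i=O(\varepsilon)$. With $y'_i=y_i-c/(1+\gamma)$, equation (5) becomes

$$\langle V_i,V_j\rangle=\gamma y'_i+y'_j+w_{ij}+O(\varepsilon)\qquad(\text{edges }i\succ j,\text{ and }i=j).\tag{8}$$

Let $i\succ j$ be an edge of level at most two. At most one common neighbor of $i$ and $j$ lies above both, since two would give a 4-cycle in $G_\prec$. Likewise, at most one lies below both. So one of the three nodes attached to this edge, say $m$, satisfies $i\succ m\succ j$. From (8),

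$$\|V_i-V_j\|^2=\|V_i-V_m\|^2+\|V_m-V_j\|^2+2(w_{im}+w_{mj})+O(\varepsilon).\tag{9}$$

Apply (9) at levels $2$, $1$ and $0$ in turn. It shows that $\|V_i-V_j\|^2\ge4-O(\varepsilon)\ge1$ on every edge of level at most two.

Now let $i\succ j$ have level at most one, and put $e_1=V_m-V_j$ and $e_2=V_i-V_m$. Both vectors have length at least one. The function $w$ vanishes on the triangle $i,m,j$, so (9) gives $\langle e_1,e_2\rangle=O(\varepsilon)$. For each $k\in\{i,m,j\}$, equation (8) gives

$$\langle V_j-\gamma V_i,\,V_k\rangle=y'_j-\gamma^2y'_i+O(\varepsilon).$$

The main term does not depend on $k$. Hence $V_j-\gamma V_i$ has inner product $O(\varepsilon)$ with both $e_1$ and $e_2$. After normalization, these two vectors form a nearly orthonormal basis of $\mathbb R^2$. Therefore

$$V_j=\gamma V_i+O(\varepsilon)\qquad\text{on every edge }i\succ j\text{ of level at most one}.$$

Apply this to the edge $i\succ j$ of level zero and to the edge $i\succ m$ of level one. We obtain $V_m-V_j=O(\varepsilon)$. For small $\varepsilon$, this contradicts $\|V_m-V_j\|\ge1$. $\square$

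## E Proof of Theorem 4

By Theorem 1, an order with $\theta\in L_\prec$ is a certificate. The numbers $e^{\theta_{ij}}$ are rational. To check the certificate, propagate $e^{a_i}$ and $e^{b_i}$ along a spanning forest of $G_\prec$, starting from $1$ in each component, and test the remaining edges. So the problem is in NP.

For hardness, we reduce from Betweenness, which is NP-complete [14]. An instance is a set $U$ with triples of distinct elements. It asks for a linear order in which the middle element of each triple lies between the other two. Each such requirement is equivalent to two constraints of the form "$k$ is not between $i$ and $j$", one for each outer element.

Make $U$ a clique. For each constraint, add a new node $m$ adjacent to $i$, $j$ and $k$. Give weight $1$ to every loop, weight $4$ to each arc $m\to k$, and weight $2$ to every other arc. Normalize the rows. The pattern is rational and outward. Its flux is $\theta_{mk}=\log2$ for each constraint and vanishes on all other edges.

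Suppose that $\theta\in L_\prec$ and that some constraint fails, say $i\prec k\prec j$. If $m\succ k$, then $m,j$ lie above $k,i$. If $m\prec k$, then $k,j$ lie above $m,i$. In both cases, (2) applies to a 4-cycle on which $mk$ is the only edge with nonzero flux. This is a contradiction, so $\prec$ solves the instance.

Conversely, take an order of $U$ that satisfies all constraints, and put $a=b=0$ on $U$. Insert each new node $m$ strictly between its $k$ and its pair $\{i,j\}$. Put $(a_m,b_m)=(\log2,0)$ if $k\prec m$, and $(a_m,b_m)=(0,\log2)$ otherwise. Then (4) holds, and the pattern is realizable by Theorem 1. $\square$

## F Proof of Corollary 1

By Theorem 1, in the coordinates $(\beta,\theta)$ the realizable outward patterns form the set

$$\bigcup_\prec\ (0,\infty)^E\times L_\prec.$$

The dimension of $L_\prec$ is the largest number of edges in a subgraph for which $\prec$ is a forest order. By Bernstein's theorem, its maximum over all orders is $\rho(G)$. This proves the first statement.

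For the second, let $H$ be a universal subgraph. Adding isolated nodes, we may assume that it is spanning. Let $\prec$ be a forest order of $H$. A stochastic matrix supported on $H$ and the diagonal is a limit of patterns on $H$, so it suffices to treat those.

Write the flux of such a pattern as $a_i-b_j$ on the edges $i\succ j$ of $H$. On each other edge of $G$, define the flux by the same formula and put $\beta_{ij}=-T$. The resulting pattern on $G$ is realizable by Theorem 1. As $T\to\infty$, it converges to the given pattern on $H$.

Finally, let $H$ be the undirected support of a hard selection, without its loops. Each component of $H$ has at most one cycle. Choose an order in which each cycle has a node lying between its two neighbors on that cycle. A cycle of $H_\prec$ would project to a closed trail of $H$, and hence to one of these cycles. Every node of that cycle would then lie above both or below both of its neighbors on it, which we have excluded. So $\prec$ is a forest order, and $H$ is universal by Theorem 2. $\square$
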